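# Stochastic Momentum Needs Exponentially Less Noise to Escape Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) leaves a saddle point because its noise has some variance $\gamma$ in the escape direction. Guarantees under this hypothesis cost a power of $1/\gamma$, and heavy ball momentum is known to save a factor $1-\beta$ at a fixed step size. We ask whether momentum changes the dependence on $\gamma$ itself, and show that it does so exponentially. Minibatch SGD with constant momentum close to 1 finds an $(\epsilon,\epsilon)$-second order stationary point in dimension $d$ with $d^4\epsilon^{-10}\,\mathrm{polylog}(d/\epsilon\gamma)$ stochastic gradients. It uses no perturbation, restart or step size boost. Here $\gamma$ is a floor on the noise in all directions. The law of the noise may depend on the iterate in any measurable way, provided it is symmetric, log-concave, or more generally aperiodic. The same class contains a single problem on which SGD needs $\gamma^{-1/5}$ stochastic gradients for every constant step size and batch size. The proof shows that momentum limits the entropy that the noise can produce.

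## 1 Introduction

Heavy ball momentum (Polyak, 1964) is a standard addition to SGD in nonconvex training, and one proposed reason for its success is that it shortens the time spent near saddle points. Wang, Lin & Abernethy (2020) gave a theorem of this kind. Assuming three alignment properties of the trajectory, they showed that momentum $\beta$ multiplies the escape time by $1-\beta$. Their comparison keeps the step size $\eta$ fixed, however, and SGD with step size $\eta/(1-\beta)$ amplifies an unstable direction just as quickly. It is natural to look for an advantage that survives tuning.

> **Algorithm 1: Minibatch SGD with heavy ball momentum**
>
> Input: step size $\eta$, momentum $\beta\in[0,1)$, batch size $B$, initial point $w_0\in\mathbb R^d$. Set $m_{-1}=0$.
>
> For $t=0,\dots,T-1$:
> 1. Let $g_t$ be the average of $B$ fresh stochastic gradients $\nabla f(w_t;\xi)$.
> 2. Set $m_t=\beta m_{t-1}+g_t$ and $w_{t+1}=w_t-\eta m_t$.

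The objective is $f(w)=\mathbb E_\xi f(w;\xi)$. We seek an $(\epsilon,\epsilon)$-second order stationary point, meaning
$$\|\nabla f(w)\|\le\epsilon,\qquad \nabla^2f(w)\succeq-\epsilon I. \tag{1}$$

The analysis of Wang et al. (2020), like that of Daneshmand et al. (2018) for SGD, rests on *Correlated Negative Curvature* (CNC). This says that near a saddle, the update direction has second moment at least $\gamma$ along the bottom eigenvector of the Hessian. Both complexity bounds are proportional to $\gamma^{-4}$. Yet a saddle amplifies displacements exponentially, so one might expect a weak signal to cost only $\log(1/\gamma)$.

*Is the polynomial cost in $1/\gamma$ real, and can momentum remove it?*

**Contribution.** We answer yes to both parts, for a broad class of noise laws with a floor $\gamma$.

- With $\beta$ close to 1, Algorithm 1 reaches (1) at a cost polylogarithmic in $1/\gamma$ (Theorem 1). We assume nothing about the trajectory and no continuity of the noise in $w$.
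- On one problem in this class, SGD pays a power of $1/\gamma$ for all constant step sizes and batch sizes. So does moderate momentum. Predetermined schedules do not rescue SGD in the worst case (Theorem 2).

To our knowledge, this is the first exponential separation in the noise parameter between stochastic momentum and tuned SGD.

**Notation.** We write $\theta=1-\beta$, $\zeta_t=g_t-\nabla f(w_t)$, and $p_t=w_t-w_{t-1}$ with $p_0=0$. The *state* is $X_t=(w_t,p_t)$, and $\mathbb E_t$ conditions on $X_0,\dots,X_t$. The entropy of a nonnegative function is $h(\pi)=-\int\pi\log\pi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background

### 2.1 A thought experiment

Take $f(x)=-\lambda x^2/2$ with gradient noise $kxN+\sqrt\gamma N'$, where $N,N'$ are independent standard Gaussians. Apart from the small additive term, SGD multiplies $x$ by $1+\eta\lambda-\eta kN$. The logarithm of the absolute value of this factor has mean about $\eta\lambda-\eta^2k^2/2$, which can be negative. The noise then holds $x$ at a scale proportional to $\sqrt\gamma$, although CNC is satisfied. Escape requires a rare excursion.

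With momentum, the pair $(x,p)$ is multiplied by a random $2\times2$ matrix. Its determinant is $\beta$ for every $k$ and $N$. When $\beta$ is close to 1, the noise can therefore no longer shrink a neighborhood of the saddle quickly.

### 2.2 Momentum and saddle points: a phase-space view

This extends beyond linear problems. A step of Algorithm 1 consists of three operations:
$$(w,p)\mapsto(w,\beta p-\eta\nabla f(w)),\qquad (w,p)\mapsto(w,p-\eta\zeta),\qquad (w,p)\mapsto(w+p,p). \tag{2}$$
Let $\Phi$ denote the noise-free step, which omits the middle operation.

The first operation lowers the entropy of the state by $d\log(1/\beta)\approx d\theta$, and the third preserves it. The law of the noise depends on the position but not on the velocity. So the second operation is a convolution in $p$ for each $w$, and it can only raise the entropy.

The entropy cannot grow indefinitely while the energy stays bounded. Hence the noise produces only about $d\theta$ of it per step. We show that a convolution producing so little entropy barely changes the law of the state. That law therefore moves almost as if there were no noise, and $\Phi$ carries it away from saddles.

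### 2.3 Related works

**Heavy ball method.** Liu et al. (2018) also obtain the factor $1-\beta$ at equal step sizes, through a diffusion limit. R. Wang et al. (2023) show that momentum closely follows rescaled SGD at small learning rates. Our energy is a corrected energy of Störmer–Verlet type. Orvieto (2026) uses such energies, with the same trapezoid-rule error, for deterministic strongly convex problems.

**Reaching a second order stationary point.** The table counts the stochastic gradients needed for (1), up to logarithms. Better exponents in $d$ and $\epsilon$ are available if one injects noise or assumes that each sampled gradient is Lipschitz. We do neither.

| Work | Cost | Requirements |
|---|---|---|
| Daneshmand et al. (2018) | $\gamma^{-4}\epsilon^{-10}$ | CNC, periodic large steps |
| Wang et al. (2020) | $(1-\beta)\gamma^{-4}\epsilon^{-10}$ | CNC, periodic large steps, three trajectory properties |
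| Fang et al. (2019) | $\epsilon^{-7}$ | Lipschitz sampled gradients, dispersive noise |
| Jin et al. (2021) | $d\epsilon^{-8}$ | injected noise |
| Theorem 1 | $d^4\epsilon^{-10}$ | noise floor, aperiodicity |

Our Lemma 5 adapts the thin stuck region argument of Jin et al. (2017; 2018). We apply it only to $\Phi$, because two noisy trajectories need not stay close when the noise is discontinuous in $w$.

**Noise and entropy.** Ziyin et al. (2021; 2023) and Chen et al. (2023) showed that multiplicative noise can make a saddle attract SGD. Our lower bounds build on their mechanism. The determinant observation in Section 2.1 is in the spirit of Furstenberg (1963). The principle that small entropy increments imply approximate translation invariance comes from the study of random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015).

## 3 Main results

Throughout, $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz, and $f(w_0)-\inf f\le\Delta$. The noise $\nabla f(w;\xi)-\nabla f(w)$ has law $\nu_w$, which is measurable in $w$, has mean zero, and has second moment at most $\sigma^2$.

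### 3.1 Required properties with examples

We need two properties. Each concerns one law $\nu_w$ at a time.

**Definition 1.** The noise has **floor** $\gamma$ if each $\nu_w$ has a density $q_w$ such that, for every unit vector $v$,
$$\int_{v^\perp}\operatorname*{ess\,sup}_{x\in\mathbb R}\,q_w(y+xv)\,dy\le\gamma^{-1/2}.$$

This is a form of the dispersive property of Fang et al. (2019), at an arbitrarily small scale. It bounds every marginal density by $\gamma^{-1/2}$, so it implies CNC with parameter $\gamma/12$ for a single sample. It holds for Gaussians with covariance at least $\gamma I$ and for the uniform law on $[-\sqrt{d\gamma},\sqrt{d\gamma}]^d$. Adding an independent random vector preserves it. In particular, a batch average has floor $\gamma/B^2$.

**Definition 2.** The noise is **$K$-aperiodic** if, for every $w$ and every even $B$, the characteristic function $\chi$ of the average of $B$ independent draws from $\nu_w$ satisfies
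$$1-\operatorname{Re}\chi\le K(1-|\chi|^2)\quad\text{on }\mathbb R^d. \tag{3}$$

This property is invariant under linear maps, so it does not constrain the covariance.

**Lemma 1.** *Symmetric noise is 1-aperiodic. If every one-dimensional marginal of every $\nu_w$ has density at most $K_0/s$, where $s$ is its standard deviation and $K_0\ge1$, then the noise is $CK_0^2$-aperiodic.*

The proof is in Appendix A. Log-concave densities satisfy the second hypothesis with $K_0=1$ (Lovász & Vempala, 2007).

### 3.2 Convergence results

Without loss of generality, $L,\rho,\Delta,\sigma,K\ge1$ and $\gamma\le1$. For $\epsilon,\delta\in(0,1)$, put
$$\alpha=c_0\delta,\qquad \iota=C_0\log\frac{2dKL\rho\Delta\sigma}{\epsilon\delta\gamma},\qquad a=\frac{\alpha^2\epsilon}{Kd\iota^2},\qquad \Lambda=\frac{\iota^4\Delta(\rho^2+L\epsilon)}{\alpha^2\epsilon^3},$$
where $c_0$ is a small absolute constant and $C_0$ is a large one.

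**Theorem 1.** *Suppose the noise has floor $\gamma$ and is $K$-aperiodic. Run Algorithm 1 with*
$$\eta=\min\Big\{\frac1L,\frac{\alpha a^2}{\rho^2\Delta}\Big\},\qquad \beta=1-a\eta,\qquad T=\Big\lceil\frac{\Lambda}{a\eta}\Big\rceil,\qquad B=2\Big\lceil\frac{\Lambda\sigma^2}{a\Delta}\Big\rceil .$$
*Then an iterate drawn uniformly from $w_0,\dots,w_{T-1}$ satisfies (1) with probability at least $1-\delta$. The number of stochastic gradients is*
$$TB\le\mathrm{poly}(L,\rho,\Delta,\sigma,1/\delta)\cdot K^4d^4\,\epsilon^{-10}\,\iota^{16}.$$

For the lower bounds, say that a run *fails within $M$* if no iterate computed from at most $M$ stochastic gradients satisfies (1). A problem includes its initial point.

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Fix $\epsilon\in(0,1/4]$ and let $\gamma$ be sufficiently small. Each failure below occurs with probability at least $0.9$.*

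*(a) There is one problem with symmetric noise on which Algorithm 1 fails within $\gamma^{-1/5}$ for every $(\eta,\beta,B)$ with $(1-\beta)^2\ge C_2\,\epsilon\min\{\eta,1\}$.*

*(b) For every deterministic schedule of step sizes $\eta_t\in[0,1/(C_2\epsilon)]$ and batch sizes $B_t$, there is a problem with symmetric noise on which SGD fails within $\gamma^{-1/9}$.*

*(c) There is one problem with skewed noise on which Algorithm 1 fails within $\gamma^{-1/9}$ for every $(\eta,\beta,B)$.*

*All these problems have $L=\rho=1$, infinitely differentiable $f(\cdot;\xi)$, noise with floor $\gamma$ and norm at most $\sigma$, and $d,\Delta,\sigma^2=O(\log(1/\gamma))$.*

The theorems are proved in Appendices E and F.

**Remark 1 (the separation).** For a small fixed $\epsilon$, part (a) covers every step size, every batch size and every $\beta\le0.9$, even when they are tuned to the problem. Theorem 1 solves that same problem with $\mathrm{polylog}(1/\gamma)$ stochastic gradients. Part (b) covers SGD with periodic large steps.

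**Remark 2 (the hypotheses).** Part (a) shows that a guarantee like Theorem 1 requires $1-\beta=O(\sqrt{\eta\epsilon})$. Part (c) shows that aperiodicity cannot simply be dropped.

**Remark 3 (alignment).** The properties APAG, APCG and GrACE of Wang et al. (2020) constrain inner products between the momentum and the gradient at individual steps. We need none of them. The quantity $\langle\nabla f(w_t),p_t\rangle$ is handled by telescoping and may have either sign.

#### 3.2.1 Escaping saddle points

In this subsection and Appendices B–E, we work under the hypotheses of Theorem 1. For $c_0\le1/10$ and $C_0$ large enough in terms of $c_0$, the parameters satisfy
$$\theta\le\alpha^2\eta\epsilon\le\alpha^2,\qquad 1\le\iota\le\Lambda\le\theta T\le2\Lambda,\qquad \frac{T\eta\sigma^2}{B}\le\Delta,\qquad \log\frac{TB\Delta}{\alpha a\eta\gamma}\le\frac\iota3. \tag{4}$$
The last inequality holds because the fraction is at most a fixed power of $\iota e^{\iota/C_0}/c_0$. The constants $C$ below do not depend on $c_0$ or $C_0$.

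Define the energy
$$\mathcal E_t=f(w_t)-\inf f-\frac{\beta}{1+\beta}\langle\nabla f(w_t),p_t\rangle+\frac{\beta^2}{(1+\beta)\eta}\|p_t\|^2,$$
which is a function of $X_t$. Let $\tau=\min\{t\ge2:\mathcal E_t>\Delta/\alpha\}$ and $S=\min\{\tau,T\}$. Friction makes the velocity and the gradient small on average (Appendix B).

**Lemma 2.** *We have*
$$\mathbb P(\tau\le T)\le C\alpha,\qquad \mathbb E\sum_{t=1}^{S}\|p_t\|^2\le\frac{C\Delta}{a},\qquad \frac1T\,\mathbb E\sum_{t=2}^{S-1}\|\nabla f(w_t)\|^2\le C\alpha^2\epsilon^2 .$$

For $t\ge2$, let $\pi_t$ and $\pi_{t+1}^+$ be the densities of $X_t$ and $X_{t+1}$ on the event $\{\tau>t\}$. Both have mass $\mathbb P(\tau>t)$. With $\Phi_\#$ denoting push-forward, the effect of the noise at step $t$ is measured by
$$e_t=\|\pi^+_{t+1}-\Phi_\#\pi_t\|_{L^1}.$$
The next lemma is the central estimate (Appendix C).

**Lemma 3.** $\displaystyle\frac1T\sum_{t=2}^{T-1}e_t^2\le CKd(1-\beta)$.

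Lemma 3 compares laws at single times, while escape is a property of paths. A telescoping argument connects the two. Set
$$n=\lceil\iota/\sqrt{\eta\epsilon}\,\rceil\le2\iota/\sqrt{\eta\epsilon},\qquad R=\frac{\epsilon}{6\rho\iota},\qquad \ell_j(X)=\sum_{i=0}^{j-1}\|p(\Phi^iX)\|,$$
where $p(\cdot)$ is the velocity component. Call a state $X$ **slow** if $\ell_n(X)\le R$.

**Lemma 4.** $\displaystyle\frac1T\sum_{t=2}^{T-1}\mathbb P(\tau>t,\ X_t\text{ is not slow})\le C\alpha$.

*Proof.* Let $V(X)=\sum_{j=0}^{n-1}e^{-\ell_j(X)/R}\in[0,n]$. For $X=(w,p)$ we have $\ell_{j+1}(X)=\|p\|+\ell_j(\Phi X)$. Hence
$$1-e^{-\ell_n(X)/R}=V(X)-e^{-\|p\|/R}V(\Phi X)\le V(X)-V(\Phi X)+\frac{n\|p\|}{R}.$$
The left side is nonnegative, and it exceeds $1/2$ when $X$ is not slow. Integrate against $\pi_t$. Since $\pi_{t+1}^+\ge\pi_{t+1}$,
$$\int(V\circ\Phi)\,\pi_t\ge\int V\pi_{t+1}-ne_t .$$
The $V$ terms therefore telescope when we sum over $t$. By Cauchy–Schwarz and Lemmas 2 and 3, the average in the statement is at most
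$$C\Big(\frac nT+n\sqrt{Kd\theta}+\frac nR\sqrt{\frac{\Delta}{aT}}\Big).$$
The middle term is at most $2\alpha$, because $\sqrt{Kd\theta}=\alpha\sqrt{\eta\epsilon}/\iota$. So is the first, because $1/T\le\theta\le\sqrt\theta$. Since $aT\ge\Lambda/\eta$, the last is at most $12\sqrt{\iota^4\rho^2\Delta/(\epsilon^3\Lambda)}\le12\alpha$. ∎

Thus most states are slow. At a point of negative curvature, however, very few velocities lead to a slow state (Appendix D).

**Lemma 5.** *Suppose $\lambda_{\min}(\nabla^2f(w))\le-\epsilon$, and let $v$ be a corresponding unit eigenvector. The set $\{p:(w+p,p)\text{ is slow}\}$ meets each line parallel to $v$ in a set of diameter at most $e^{-\iota/3}$.*

Even a very small floor makes it unlikely that the next velocity lands in this set. Points of negative curvature must therefore be rare among the iterates.

## 4 Conclusion

Momentum has an effect at saddle points that rescaling the step size cannot reproduce. Position-dependent noise can concentrate the iterates of SGD at a saddle. Aperiodic noise cannot do so to a lightly damped heavy ball, and the cost of a small noise floor drops from polynomial to polylogarithmic.

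Several questions remain. Theorem 1 uses batches of polynomial size, and we do not know whether $B=1$ suffices. It takes $1-\beta$ of order $\eta\epsilon/d$ up to logarithms, whereas Theorem 2 only forces $1-\beta=O(\sqrt{\eta\epsilon})$. Our floor is stronger than CNC, and we do not claim that the exponents of $d$ and $\epsilon$ are optimal. The lower bounds do not cover random or adaptive step sizes.

## A Proof of Lemma 1

Write $\chi(k)=\chi_1(k/B)^B$, where $\chi_1$ is the characteristic function of $\nu_w$. For symmetric noise and even $B$, we have $\chi\in[0,1]$, so $1-\chi\le1-\chi^2$.

For the second claim, fix $k\ne0$. Let $\zeta,\zeta'\sim\nu_w$ be independent, and put $s^2=\operatorname{Var}\langle k/B,\zeta\rangle$ and $Y=\langle k/B,\zeta-\zeta'\rangle$. Then $Y$ has density at most $K_0/s$, and $\mathbb P(|Y|>2s)\le1/2$.

Let $\omega=\min\{1,s\}/(24K_0)$. The points of $[-2s,2s]$ within $\omega$ of $2\pi\mathbb Z$ have measure at most $2\omega(2+s)$, hence probability at most $1/4$. Therefore
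$$1-|\chi_1(k/B)|^2=\mathbb E(1-\cos Y)\ge\tfrac14(1-\cos\omega)\ge c\min\{1,s^2\}/K_0^2 .$$
Taking $B$-th powers gives $1-|\chi(k)|^2\ge c\min\{1,Bs^2\}/K_0^2$. Since the noise has mean zero, $1-\operatorname{Re}\chi(k)\le\min\{2,Bs^2/2\}$. These two bounds give (3). ∎

## B Proof of Lemma 2

Write $\nabla_t=\nabla f(w_t)$, $\sigma_B^2=\sigma^2/B$ and $\bar p=\beta p_t-\eta\nabla_t$, so that $p_{t+1}=\bar p-\eta\zeta_t$.

**The energy controls the state.** We have $f(w_t)-\inf f\ge\frac\eta2\|\nabla_t\|^2$ and $\beta^2/(1+\beta)\ge5/12$. The cross term in $\mathcal E_t$ is at most $\frac\eta4\|\nabla_t\|^2+\frac1{4\eta}\|p_t\|^2$ in absolute value. Hence
$$\eta\|\nabla_t\|^2+\|p_t\|^2/\eta\le6\mathcal E_t,\qquad \|\bar p\|^2\le12\eta\mathcal E_t,\qquad |\langle\nabla_t,p_t\rangle|\le3\mathcal E_t. \tag{5}$$

**One step.** Let $r_t=f(w_{t+1})-f(w_t)-\frac12\langle\nabla_t+\nabla_{t+1},p_{t+1}\rangle$. The trapezoid rule gives
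$$|r_t|\le\min\{\tfrac\rho{12}\|p_{t+1}\|^3,\ L\|p_{t+1}\|^2\}.$$
The update implies $\eta\langle\nabla_t+\zeta_t,\,p_{t+1}+\beta p_t\rangle=\beta^2\|p_t\|^2-\|p_{t+1}\|^2$. Substituting this yields the identity
$$\mathcal E_{t+1}-\mathcal E_t=-a\|p_{t+1}\|^2+\frac{\theta\langle\nabla_{t+1}-\nabla_t,p_{t+1}\rangle}{2(1+\beta)}+r_t-\frac{\langle\zeta_t,p_{t+1}+\beta p_t\rangle}{1+\beta}.$$
The second term is at most $\frac a3\|p_{t+1}\|^2$, since $\theta L\le a$. The last term, with its sign, has conditional mean at most $\eta\sigma_B^2$.

The quadratic bound on $r_t$ and (5) give $\mathbb E_t\mathcal E_{t+1}\le13\mathcal E_t+2\eta\sigma_B^2$ at every step. So all energies are integrable. Since $\mathcal E_0\le\Delta$, both $\mathbb E\mathcal E_1$ and $\mathbb E\mathcal E_2$ are at most $C\Delta$.

Now suppose $\mathcal E_t\le\Delta/\alpha$. Then $\rho\|\bar p\|\le\sqrt{12}\,a$ by the choice of $\eta$. There are two cases.

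- If $\|p_{t+1}\|\le2\|\bar p\|$, the cubic bound gives $r_t\le a\|p_{t+1}\|^2/\sqrt3$.
- Otherwise $\|p_{t+1}\|\le2\eta\|\zeta_t\|$, and the quadratic bound gives $r_t\le4\eta\|\zeta_t\|^2$.

As $1-\frac13-\frac1{\sqrt3}>\frac1{12}$, we obtain
$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\tfrac a{12}\mathbb E_t\|p_{t+1}\|^2+5\eta\sigma_B^2 .$$

**Summation.** Summing over $2\le t<S$ and using (4),
$$\mathbb E\mathcal E_S+\frac a{12}\,\mathbb E\sum_{t=3}^S\|p_t\|^2\le C\Delta .$$
Markov's inequality gives the first claim. The second follows because $\mathbb E\|p_t\|^2\le C\eta\Delta\le C\Delta/a$ for $t=1,2$.

For the third claim, let $u_t=\langle\nabla_t,p_t\rangle$. Smoothness gives
$$\mathbb E_tu_{t+1}\le\beta u_t-\eta\|\nabla_t\|^2+L\,\mathbb E_t\|p_{t+1}\|^2.$$
Also $-\theta u_t\le\frac\eta2\|\nabla_t\|^2+L\|p_t\|^2$, since $\theta^2/\eta\le L$. Summing and using (5),
$$\frac\eta2\,\mathbb E\sum_{t=2}^{S-1}\|\nabla_t\|^2\le\mathbb E(u_2-u_S)+2L\,\mathbb E\sum_{t=2}^S\|p_t\|^2\le\frac{CL\Delta}{a}.$$
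Divide by $\eta T/2$ and use $a\eta T\ge\Lambda\ge L\Delta/(\alpha\epsilon)^2$. ∎

## C Proof of Lemma 3

**Lemma 6.** *Let $\psi\ge0$ on $\mathbb R^{2d}$ have mass at most 1, finite second moment and finite entropy. For each $w$, let $u$ be a random vector whose characteristic function $\chi_w$ satisfies (3). Assume its law is measurable in $w$ and has uniformly bounded second moment. Then $\psi'(w,p)=\mathbb E\,\psi(w,p-u)$ has finite entropy, and*
$$\|\psi'-\psi\|_{L^1}^2\le8K\big(h(\psi')-h(\psi)\big).$$

*Proof.* The positive part of $\psi'\log\psi'$ is integrable by Jensen's inequality. The negative part is integrable because $\psi'$ has finite second moment.

Put $\varphi=\sqrt\psi$ and $\varphi_u(w,p)=\varphi(w,p-u)$. Let $\hat\varphi$ be the unitary Fourier transform in $p$. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives
$$
\begin{aligned}
h(\psi')-h(\psi)&=\iint\mathbb E\Big[\varphi_u^2\log\frac{\varphi_u^2}{\psi'}\Big]\ \ge\ \iint\mathbb E\big(\varphi_u-\sqrt{\psi'}\big)^2\\
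&\ge\iint\Big(\mathbb E\varphi_u^2-(\mathbb E\varphi_u)^2\Big)\ =\ \iint|\hat\varphi|^2\big(1-|\chi_w|^2\big).
\end{aligned}
$$
By Plancherel's theorem and (3),
$$\iint\mathbb E(\varphi_u-\varphi)^2=2\iint|\hat\varphi|^2(1-\operatorname{Re}\chi_w)\le2K\big(h(\psi')-h(\psi)\big).$$
Finally, $\|\psi'-\psi\|_{L^1}\le\iint\mathbb E\big[|\varphi_u-\varphi|(\varphi_u+\varphi)\big]$. Apply Cauchy–Schwarz, using $\iint\mathbb E(\varphi_u+\varphi)^2\le4$. ∎

**Initial entropy.** Condition on the past and consider $\zeta_t$. Let $M_i$ be the essential supremum of the conditional density of its $i$-th coordinate given the other coordinates. The floor gives $\mathbb EM_i\le B/\sqrt\gamma$. By Jensen's inequality, this coordinate has conditional entropy at least $\log(\sqrt\gamma/B)$. Conditioning reduces entropy, so the chain rule shows that $\zeta_t$ has entropy at least $d\log(\sqrt\gamma/B)$ given the past.

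The map $(\zeta_0,\zeta_1)\mapsto X_2$ is a diffeomorphism whose Jacobian determinant has absolute value $\eta^{2d}$. Thus $X_2$ has a density $\pi_2^+$, and
$$h(\pi_2^+)\ge d\log(\eta^2\gamma/B^2).$$
By (2), Lemma 6 and induction, all the later densities exist and have finite entropy.

**Entropy balance.** The first and third maps in (2) have Jacobian determinants $\beta^d$ and 1. Applying Lemma 6 between them, with $u=-\eta\zeta_t$, gives
$$\frac{e_t^2}{8K}\le h(\pi^+_{t+1})-h(\pi_t)+d\log(1/\beta).$$
Let $\pi_t^\circ=\pi_t^+-\pi_t$ be the density of $X_t$ on $\{\tau=t\}$. The functions $\pi_t^\circ$ and $\pi_t$ are supported on opposite sides of the energy threshold, so $h(\pi_t^+)=h(\pi_t)+h(\pi_t^\circ)$. Summing over $t$,
$$\frac1{8K}\sum_{t=2}^{T-1}e_t^2\le\Big[h(\pi_T^+)+\sum_{t=2}^{T-1}h(\pi_t^\circ)\Big]-h(\pi_2^+)+2d\theta T .$$

The bracket is the entropy of $(X_S,S)$ with respect to the product of Lebesgue and counting measure. Lemma 2 and Cauchy–Schwarz give $\mathbb E\|X_S-X_0\|^2\le CT\Delta/a$. Since Gaussians maximize entropy at a given second moment, the bracket is at most $\log T+d\log(CT\Delta/a)$. By (4), the whole right side is at most $Cd(\iota+\theta T)\le Cd\theta T$. ∎

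## D Proof of Lemma 5

Let $H=\nabla^2f(w)$ and $\lambda=-\lambda_{\min}(H)$. Suppose $p$ and $p'=p-sv$ both lie in the set. Let $x_j,x_j'$ be the noise-free trajectories with $x_0=x_0'=w$, $x_1=w+p$ and $x_1'=w+p'$. Both stay within $R$ of $w$ for $j\le n$. Their difference $D_j$ satisfies $D_0=0$, $D_1=sv$ and
$$D_{j+1}=(1+\beta)D_j-\beta D_{j-1}-\eta(H+E_j)D_j,\qquad\|E_j\|\le\rho R .$$
Define polynomials by $u_0=0$, $u_1=1$ and $u_{j+1}(z)=(1+\beta-\eta z)u_j(z)-\beta u_{j-1}(z)$. Put $\bar u_j=u_j(-\lambda)$. Then
$$D_j=s\bar u_jv-\eta\sum_{i=1}^{j-1}u_{j-i}(H)E_iD_i. \tag{6}$$

In terms of Chebyshev polynomials of the second kind,
$$u_j(z)=\beta^{(j-1)/2}\,U_{j-1}\Big(\frac{1+\beta-\eta z}{2\sqrt\beta}\Big).$$
These satisfy $|U_{j-1}(x)|\le U_{j-1}(y)$ whenever $y\ge\max\{1,|x|\}$. As $\eta L\le1$, it follows that $\|u_j(H)\|\le\bar u_j$.

Let $\mu_+>\mu_->0$ be the roots of $\mu^2-(1+\beta+\eta\lambda)\mu+\beta$. Then $\mu_+-\mu_-\ge\sqrt{3\eta\epsilon}$, and (4) gives $\mu_+\ge1+\frac12\sqrt{\eta\epsilon}\ge e^{\sqrt{\eta\epsilon}/3}$. From $\bar u_j=(\mu_+^j-\mu_-^j)/(\mu_+-\mu_-)$ we get
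$$\bar u_{j+1}\ge\mu_+\bar u_j,\qquad \bar u_{j-i}\,\bar u_i\le\frac{\mu_+^{j-i}\,\bar u_i}{\mu_+-\mu_-}\le\frac{\bar u_j}{\sqrt{\eta\epsilon}} .$$

We claim that $\|D_j-s\bar u_jv\|\le\frac12|s|\bar u_j$ for $j\le n$. If this holds for all smaller indices, then (6) bounds the left side by
$$\frac32\,\frac{\eta\rho Rn}{\sqrt{\eta\epsilon}}\,|s|\bar u_j\le\frac{3\rho R\iota}{\epsilon}|s|\bar u_j=\frac12|s|\bar u_j .$$
The claim follows by induction. Hence $2R\ge\|D_n\|\ge\frac12|s|e^{(\iota-1)/3}$, and so $|s|\le6Re^{-\iota/3}\le e^{-\iota/3}$. ∎

## E Proof of Theorem 1

Let $t$ be uniform on $\{0,\dots,T-1\}$. The indices $0$, $1$ and $T-1$ have total probability $3/T\le3\alpha$. At any other index, a violation of (1) implies one of four events.

1. $\tau\le T$. This has probability at most $C\alpha$ by Lemma 2.
2. $\tau>t$ and $\|\nabla f(w_t)\|>\epsilon$. This has probability at most $C\alpha^2$ by Lemma 2 and Markov's inequality.
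3. $\tau>t+1$ and $X_{t+1}$ is not slow. This has probability at most $C\alpha$ by Lemma 4.
4. $\lambda_{\min}(\nabla^2f(w_t))<-\epsilon$ and $X_{t+1}$ is slow.

For the fourth event, condition on the past. By Lemma 5, $\zeta_t$ must lie in a set that meets each line parallel to $v$ in length at most $e^{-\iota/3}/\eta$. By the floor and (4), this has probability at most $Be^{-\iota/3}/(\eta\sqrt\gamma)\le\alpha$.

The total is at most $C\alpha$, which is at most $\delta$ for small $c_0$. Up to factors polynomial in $L,\rho,\Delta,\sigma,1/\delta$, the parameter choices give $T\le K^3d^3\iota^{10}\epsilon^{-6}$ and $B\le Kd\iota^6\epsilon^{-4}$. ∎

## F Proof of Theorem 2

### F.1 A trapping lemma

Consider one coordinate $x_t$ of the iterate, with velocity $p_t$ and batch gradient $g_t$. Put $q_t=\beta p_t/\theta$, $z_t=x_t+q_t$ and $D_t=-\eta g_t/\theta$. The update becomes
$$z_{t+1}=z_t+D_t,\qquad q_{t+1}=\beta(q_t+D_t),\qquad x_t=z_t-q_t. \tag{7}$$
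When $\beta=0$, this also holds with varying step sizes.

**Lemma 7.** *There are absolute constants $0<c_2\le c_1\le1/2$ with the following property. Let $R>0$, $M\ge2$ and $T\le M$, and let (7) start from zero. Suppose that, as long as $|x_t|\le R$,*
$$D_t=(A_t+u_tN_t)x_t+b_t .$$
*Here $|b_t|\le b$, the coefficients $A_t,u_t$ are determined by the past, and $N_t$ is a sum of fresh independent random signs normalized to variance 1. Suppose also that $u_t^2\le c_1\theta$ and that each step satisfies one of*

*(i) $|A_t|\le2/M$;*

*(ii) $|A_t|\le2c_2\theta$ and $u_t^2\ge c_1\theta/6$.*

*Then $\mathbb P(\max_{t\le T}|x_t|>R)\le CT\sqrt{b/R}$.*

*Proof.* Let $W=(z^2+q^2/8)^{1/4}$, so that $|x|\le3W^2$. First consider one step with $b_t=0$. By homogeneity, assume $W=1$. The new value $W'$ satisfies $W'^4=1+Y$, where
$$Y=-\kappa+2\ell D+mD^2,\qquad \kappa=\frac{(1-\beta^2)q^2}{8},\quad \ell=z+\frac{\beta^2q}{8},\quad m=1+\frac{\beta^2}{8}.$$
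The fourth derivative of $(1+Y)^{1/4}$ is negative, so
$$W'\le1+P(Y),\qquad P(Y)=\tfrac14Y-\tfrac3{32}Y^2+\tfrac7{128}Y^3.$$
Expand $P(Y)$ as a polynomial of degree six in $D$. Its coefficients are bounded. Using $\mathbb EN=0$, $\mathbb EN^6\le15$ and $|A|,|u|\le1$, we get
$$\mathbb EP(Y)\le P(-\kappa)+u^2x^2\big[mP'(-\kappa)+2\ell^2P''(-\kappa)\big]+C|A|+C|u|^3 .$$
Here $P(-\kappa)\le-\theta q^2/32$. Also $x^2$ and $\ell^2$ equal $1+O(|q|)$, and $\kappa=O(|q|)$. Since $m/4-3/8\le-3/32$, the coefficient of $u^2$ is at most $-\frac3{32}+C|q|\le-\frac1{16}+Cq^2$. For small enough $c_1$, the bound $u^2\le c_1\theta$ therefore gives
$$\mathbb EW'\le\big(1+C_1|A|-u^2/32\big)W$$
with an absolute constant $C_1\ge1$. Set $c_2=c_1/(384C_1)$. The factor is then at most $1+2C_1/M$ in case (i) and at most 1 in case (ii).

The function $W$ is the square root of a norm, so it is subadditive. Restoring $b_t$ thus adds at most $2\sqrt b$ per step. Stop the process at time $T$ or when $|x_t|>R$, whichever comes first. The stopped value of $W$ has mean at most $2e^{2C_1}T\sqrt b$, and it is at least $\sqrt{R/3}$ on exit. Markov's inequality finishes the proof. ∎

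Set $C_2=8/c_2$. All three constructions use
$$\phi(x)=8\epsilon^3\cos\frac{x}{2\epsilon}.$$
It satisfies $|\phi'(x)|\le2\epsilon|x|$, $|\phi''|\le1$ and $|\phi'''|\le1$, and $\phi''<-\epsilon$ on $[-\epsilon,\epsilon]$. Each sample includes an independent vector $U$, uniform on $[-\sqrt{d\gamma},\sqrt{d\gamma}]^d$, which supplies the floor.

### F.2 Part (a)

Let $M=\lfloor\gamma^{-1/5}\rfloor$ and $J=\lceil\frac32\log_2M\rceil$. For $0\le j\le J$, put $k_j=\epsilon2^j$ and $R_j=\epsilon2^{-j}$. With $w=(y,x^{(0)},\dots,x^{(J)})$ and independent random signs $s_j$, define
$$f(w)=\frac{y^2}2+\sum_j\phi(x^{(j)}),\qquad f(w;\xi)=f(w)+\sum_js_jk_jR_j^2\Big(1-\cos\frac{x^{(j)}}{R_j}\Big)+\langle U,w\rangle .$$
Start at $(2\epsilon,0,\dots,0)$. Since $k_jR_j=\epsilon^2$, we have $d,\Delta,\sigma^2=O(J)$. The initial point violates (1), so we may assume $B\le M$.

**Large steps.** Suppose $\eta\ge8$. For small $\gamma$ we have $\sqrt{d\gamma}\le\epsilon$. Starting from $y_{-1}=y_0=2\epsilon$, induction gives
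$$|y_{t+1}|\ge(\eta-2)|y_t|-|y_{t-1}|-\eta\epsilon\ge(\eta/2-3)|y_t|\ge|y_t|. \tag{8}$$
The gradient norm therefore never falls below $2\epsilon$.

**Other steps.** Suppose $\eta<8$, so that $\eta\epsilon\le c_2\theta^2$. Put $k^*=\sqrt{c_1\theta^3B}/\eta$, which is at least $\epsilon$. Choose the largest $j\le J$ with $k_j\le k^*$. While $|x^{(j)}_t|\le R_j$, this coordinate has the form required by Lemma 7, with
$$|A_t|\le\frac{2\eta\epsilon}{\theta},\qquad \sin1\le\frac{|u_t|}{\sqrt{c_1\theta}\;k_j/k^*}\le1,\qquad b=\frac{\eta\sqrt{d\gamma}}{\theta}.$$
If $\eta\epsilon/\theta\le1/M$, then (i) holds. Otherwise $k^*\le\epsilon M^{3/2}\le k_J$, so $k_j\ge k^*/2$ and (ii) holds.

The inequality $k_j\le k^*$ gives $b/R_j\le\sqrt{Bd\gamma}/\epsilon^2$, and the run has at most $M/B$ steps. The exit probability is therefore at most $CM(d\gamma)^{1/4}/\epsilon$, which tends to 0 with $\gamma$. Before exit, the Hessian has an eigenvalue below $-\epsilon$. ∎

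### F.3 Part (b)

Let $M=\lfloor\gamma^{-1/9}\rfloor$, and let $T\le M$ be the number of steps within the budget. Start at the origin and take
$$f(x,y)=\phi(x)+\frac{\epsilon}{2M}(y-\sqrt M)^2 .$$
The coordinate $y$ acts as a clock. Since $\eta_t\epsilon\le1/2$, its noise-free iterates satisfy $\bar y_t\le\sqrt M/2$. Hence $\bar y_{t+1}-\bar y_t\ge\eta_t\epsilon/(2\sqrt M)$.

Put $\omega_t=\eta_t/\sqrt{B_t}$ and $R=1/(8M^2)$. Call step $t$ *large* if $\omega_t\ge1/(\epsilon M^{3/2})$. A large step advances the clock by at least $4R$. Let $k_t=\sqrt{c_1}/\omega_{t'}$, where $t'$ is the first large step in $[t,T)$, and let $k_t=0$ if there is none.

The sequence $k_t$ changes only after a large step. So there is a smooth function $k:\mathbb R\to[0,\epsilon M^{3/2}]$ that equals $k_t$ on each interval $[\bar y_t-R,\bar y_t+R]$ and has $|k'|\le\epsilon M^{3/2}/R$. With a random sign $s$, define
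$$f(w;\xi)=f(w)+s\,k(y)R^2\big(1-\cos(x/R)\big)+\langle U,w\rangle .$$
The noise is symmetric and has norm at most 1.

For small $\gamma$, induction gives $k'(y_t)=0$ and $|y_t-\bar y_t|\le t\sqrt{2\gamma}/\epsilon\le R$ for all $t<T$. Thus $k(y_t)=k_t$. Apply Lemma 7 to $x$, with $\theta=1$ and $b=\sqrt{2\gamma}/\epsilon$. At every step, $|u_t|\le\omega_tk_t\le\sqrt{c_1}$. Large steps satisfy (ii). The other steps have $\eta_t\epsilon\le1/M$ and satisfy (i).

The exit probability is at most $CM^2\gamma^{1/4}/\sqrt\epsilon$, which tends to 0. Since $R\le\epsilon$, condition (1) fails before exit. ∎

### F.4 Part (c)

Let $M=\lfloor\gamma^{-1/9}\rfloor$ and $R=\gamma^{1/4}$. Take $f(x,y)=\phi(x)+y^2/2$, started at $(0,2\epsilon)$. Choose a smooth function $G$ with $G'=\phi'$ on $[-R,R]$ and $|G'|\le R$ everywhere. With $I\sim\mathrm{Bernoulli}(R)$, define
$$f(w;\xi)=f(w)+(I/R-1)\,G(x)+\langle U,w\rangle .$$
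The noise has mean zero and norm at most 2.

If $\eta\ge8$, then (8) applies. Suppose $\eta<8$. With probability at least $1-MR$, which tends to 1, the first $M$ samples all have $I=0$. On this event, while $|x_t|\le R$, the $x$-component of $g_t$ is at most $\sqrt{2\gamma}$ in absolute value. For small $\gamma$, induction then gives $|x_t|\le8M^2\sqrt{2\gamma}\le R\le\epsilon$ throughout the run, so (1) fails at every iterate. ∎
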